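# A Classification of Pairs of Symbol-Wise Functions in Distributed Computing with Markov and Smooth Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Given two symbol-wise functions $f$ and $g$ of $L$ separately encoded finite-alphabet sources, we ask when every rate tuple that suffices for computing $f$ also suffices for $g$. We answer this question for the class of smooth sources and for the class of stationary first-order Markov sources with positive transition matrices. In both cases, $g$ must be a function of an explicit refinement of $f$, which we call its closure. If it is, any encoders for $f$ also serve for $g$, and the block error probability grows by a factor that depends only on $f$ and the smoothness constant. If it is not, a positive Markov source can make the optimal sum rate for $f$ an arbitrarily small fraction of that for $g$. In particular, Watanabe's dichotomy for smooth sources already holds for first-order Markov sources, and pseudo identity functions have the Slepian-Wolf error exponents on every smooth source. Finally, for non-injective pseudo identities, we show that optimality of the Slepian-Wolf region survives when the smoothness constant decays like $1/n$, and can fail under any faster decay.

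## I. Introduction

Suppose that $L$ terminals observe correlated sequences and each sends one message to a decoder, which must compute a function of the observations at every time instant. The decoder can always recover the observations first, at rates in the Slepian-Wolf (SW) region [9]. Körner and Marton [6] showed that linear codes sometimes do better. A dichotomy theorem identifies the functions for which no source in a given class allows such an improvement.

The first such theorem is due to Han and Kobayashi [4], for two terminals and i.i.d. sources of full support. Kuzuoka and Watanabe [7], building on [1], [3], obtained a different dichotomy for *smooth* sources. For these sources, changing one symbol changes the probability of a sequence by a bounded factor. Watanabe [10] then settled the case of smooth sources for any number of terminals: the SW region is always optimal for a symbol-wise function exactly when the function is a *pseudo identity*.

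Three questions about the reach of this last theorem motivate the present paper.

1. **What must the decoder learn?** The converse in [10] repeatedly replaces a function by a finer one with the same rate region. Each round adjoins information that individual terminals can compute. When this process stops short of the identity, it does not tell us whether a still finer function has the same region.

2. **Which sources are responsible for the dichotomy?** The counterexamples in [10] are i.i.d. over blocks whose length can be as large as $L$. They do not decide the classification for time-homogeneous Markov chains on the original alphabet, which are the basic examples of smooth sources with memory. In the opposite direction, one may ask how much smoothness the converse needs.

3. **Does the equivalence go beyond rates?** The converses in [8], [10] recover the source with small symbol error probability and then use additional messages to remove the errors. This does not compare error exponents. A moderate deviation result was obtained in [7] for the case of full side-information.

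We answer these questions for symbol-wise functions and any number of terminals. To each function $f$ we associate a *closure* $\bar f$, computed from the table of $f$. For smooth sources, any encoders for $f$ also allow $\bar f$ to be decoded, with error probability larger by a factor independent of the block length (Theorem 1). Conversely, if $g$ is not a function of $\bar f$, then the ratio of the optimal sum rates for $g$ and $f$ is unbounded over positive first-order Markov sources (Theorem 2). Together these classify all pairs $(f,g)$. The dichotomy of [10] is the case in which $g$ is the identity.

The converse uses two existing ideas: probing the decoder with an altered symbol [8], and recursion over sets of terminals [10]. The new step coordinates the answers to different probes, and it saves a factor $n$ in the expected number of wrong symbols. Its combinatorial core is the acyclicity argument familiar from Bondy's theorem [2], used in the manner of the one-inclusion graph predictor of Haussler, Littlestone and Warmuth [5].

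The achievability applies Körner-Marton coding near a degenerate source, as in [4], [7], [10]. The new ingredients are the source and the function to be encoded. The source is a Markov chain whose entropy lies almost entirely in the positions of rare bursts. The function is a sum of local terms in which these positions cancel on typical blocks.

For pseudo identities we also obtain equality with SW coding in error exponents and at every fixed error probability, on every smooth source. When the function is not injective, the critical order of the smoothness constant is $1/n$ (Theorem 4).

### Organization of Paper

Section II fixes the model, and Section III explains the two arguments on small examples. Section IV contains the general results and their proofs. Section V treats the comparison with SW coding, and Section VI gives a consequence for i.i.d. sources. Section VII concludes. Two standard coding lemmas are proved in the appendix.

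### Notations

We write $[1:n]=\{1,\dots,n\}$. Bold lower case letters denote sequences, $d_H$ is the Hamming distance, and $\mathbf 1[\cdot]$ is the indicator. Logarithms are binary, and $h$ is the binary entropy. A *fiber* of a function is a nonempty inverse image of one value. We write $g\preceq f$ if $g$ is constant on every fiber of $f$, that is, if $g$ is a function of $f$.

## II. Problem Formulation

Let $\mathcal L=[1:L]$. Terminal $\ell$ has a finite alphabet $\mathcal X_\ell$ with at least two symbols. For $\mathcal A\subseteq\mathcal L$, put $\mathcal X_{\mathcal A}=\prod_{\ell\in\mathcal A}\mathcal X_\ell$ and $\mathcal A^c=\mathcal L\setminus\mathcal A$. A source $\boldsymbol X$ is a sequence of random variables $X_{\mathcal L}^n$ on $\mathcal X_{\mathcal L}^n$, one for each $n$. A function $f:\mathcal X_{\mathcal L}\to\mathcal V$ acts on sequences symbol by symbol, and the resulting map is denoted by $f^n$.

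For encoders $\varphi=(\varphi_\ell:\ell\in\mathcal L)$ with $\varphi_\ell:\mathcal X_\ell^n\to\mathcal M_\ell$, let
$$
\mathrm P_{\mathrm e}(\varphi|f)=\min_\psi\Pr\big(\psi(\varphi_1(X_1^n),\dots,\varphi_L(X_L^n))\ne f^n(X_{\mathcal L}^n)\big).
$$

**Definition 1 (Rate Region).** For $0\le\varepsilon<1$, the region $\mathcal R_\varepsilon(\boldsymbol X|f)$ consists of the tuples $(R_\ell:\ell\in\mathcal L)$ for which some sequence of encoders satisfies
$$
\limsup_{n\to\infty}\mathrm P_{\mathrm e}(\varphi|f)\le\varepsilon,\qquad
\limsup_{n\to\infty}\frac1n\log|\mathcal M_\ell|\le R_\ell\quad(\ell\in\mathcal L).
$$
We write $\mathcal R=\mathcal R_0$, and $R_{\mathrm{sum}}(\boldsymbol X|f)$ is the infimum of $\sum_\ell R_\ell$ over $\mathcal R(\boldsymbol X|f)$. The SW region is $\mathcal R(\boldsymbol X|\mathrm{id})$, where $\mathrm{id}$ is the identity function.

**Definition 2 (Smooth Source [7], [10]).** For $0<q\le1$, a distribution $P$ on $\mathcal X_{\mathcal L}^n$ is *$q$-smooth* if $P(\boldsymbol x')\ge qP(\boldsymbol x)$ whenever $\boldsymbol x$ and $\boldsymbol x'$ differ at one time instant. A source is *$\{q_n\}$-smooth* if its $n$th distribution is $q_n$-smooth for every $n$. It is *smooth* if $q_n$ can be taken constant.

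**Definition 3 (Positive Markov Source).** A *positive Markov source* is a stationary first-order Markov chain on $\mathcal X_{\mathcal L}$ whose transition probabilities are all positive.

A positive Markov source is smooth, with $q$ equal to the square of its smallest transition probability.

## III. An Overview of the Approach

For the converse, take two binary terminals and $f(x_1,x_2)=(x_1x_2,x_2)$. A correct output reveals $\boldsymbol x_2$, but hides $x_{1,i}$ wherever $x_{2,i}=0$. Following [8], the decoder can flip $x_{2,i}$, encode the altered sequence $\boldsymbol x_2'$ itself, and decode again. The weakness of this probe is that one wrong output at $\boldsymbol x_2'$ may mislead as many as $n$ neighbors of $\boldsymbol x_2'$.

We therefore examine the outputs at all neighbors of $\boldsymbol x_2'$ before answering. If the output at the $i$th neighbor is correct, it determines the true function value at $\boldsymbol x_2'$ except in coordinate $i$. It thus confines that value to a line in direction $i$. Lines with distinct directions cannot form a cycle. This lets us choose answers so that at most one correctly decoded neighbor is misled, and none is misled when the output at $\boldsymbol x_2'$ is correct.

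For the achievability, consider the following function from [7]. The SW region is optimal for it on every i.i.d. source of full support [4].

| $x_1\backslash x_2$ | 0 | 1 | 2 |
|---|---|---|---|
| 0 | 0 | 1 | 2 |
| 1 | 0 | 3 | 3 |

Let a Markov chain alternate between $(0,0)$ and $(1,1)$, with rare bursts in which it alternates between $(1,0)$ and $(1,2)$. The function values are $0,3,0,3,\dots$ throughout. Both terminals notice each burst, and the positions of the bursts account for nearly all the entropy.

Once the transition matrix is made positive, the code must also handle arbitrary blocks. The terminals will describe the contents of the bursts directly. They will encode the positions in terms that cancel when their observations are consistent, and that expose the positions otherwise.

With many terminals, a burst may need to visit many symbols in one fiber before every terminal has noticed it. A first-order chain may be unable to visit them in a prescribed order, so we use random bursts. A minimality argument then supplies the required consistency checks.

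## IV. General Result

We use two notions from [10]. The *projection* of $f$ on $\mathcal A\subseteq\mathcal L$ is
$$
f_{\mathcal A}(x_{\mathcal A})=\big(f(x_{\mathcal A},y):y\in\mathcal X_{\mathcal A^c}\big).
$$
The *span* of a set $\mathcal F\subseteq\mathcal X_{\mathcal A}$ is the set of terminals $\ell\in\mathcal A$ whose coordinate is not constant on $\mathcal F$.

**Definition 4 (Core and Closure).** Let $\mathcal A_0=\mathcal L$, and let $\mathcal A_{j+1}\subseteq\mathcal A_j$ be the union of the spans of the fibers of $f_{\mathcal A_j}$. Let $k$ be the least index with $\mathcal A_{k+1}=\mathcal A_k$. The *core* of $f$ is $\mathcal A_k$, and the *closure* of $f$ is
$$
\bar f(x_{\mathcal L})=\big(f_{\mathcal A_k}(x_{\mathcal A_k}),\,x_{\mathcal A_k^c}\big).
$$
We also set
$$
\kappa(f)=\sum_{1\le j\le k:\ \mathcal A_j\ne\emptyset}\big(|\mathcal X_{\mathcal A_j^c}|-1\big).
$$

We have $f\preceq\bar f$. Also $\kappa(f)<|\mathcal X_{\mathcal L}|$, because $|\mathcal X_{\mathcal A_j^c}|$ at least doubles at each step. The sets $\mathcal A_j$ are those in the recursive definition of a pseudo identity [10, Sec. VII]. In our terms, $f$ is a *pseudo identity* when its core is empty, or equivalently when $\bar f$ is injective.

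**Theorem 1.** For every $f$, every $n$, every $q$-smooth distribution on $\mathcal X_{\mathcal L}^n$ and all encoders $\varphi$,
$$
\mathrm P_{\mathrm e}(\varphi|\bar f)\le\Big(1+\frac{\kappa(f)}q\Big)\mathrm P_{\mathrm e}(\varphi|f).\tag{1}
$$

**Theorem 2.** Let $g$ be a function on $\mathcal X_{\mathcal L}$ with $g\not\preceq\bar f$. For every $\delta>0$, there is a positive Markov source $\boldsymbol X$ such that
$$
R_{\mathrm{sum}}(\boldsymbol X|f)<\delta\,R_{\mathrm{sum}}(\boldsymbol X|g).
$$

**Corollary 1 (Classification of Pairs).** For functions $f$ and $g$ on $\mathcal X_{\mathcal L}$, the following are equivalent.

1. $g\preceq\bar f$.
2. $\mathcal R(\boldsymbol X|f)\subseteq\mathcal R(\boldsymbol X|g)$ for every smooth source.
3. $\mathcal R(\boldsymbol X|f)\subseteq\mathcal R(\boldsymbol X|g)$ for every positive Markov source.
4. There is a finite $C$ such that $R_{\mathrm{sum}}(\boldsymbol X|g)\le C\,R_{\mathrm{sum}}(\boldsymbol X|f)$ for every positive Markov source.

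Indeed, Theorem 1 gives $1\Rightarrow2$, the implications $2\Rightarrow3\Rightarrow4$ are immediate, and Theorem 2 gives $4\Rightarrow1$.

**Example 1.** For three binary terminals, let $f(x_1,x_2,x_3)=(x_3(x_1\oplus x_2),x_3)$. The core is $\{1,2\}$, and $\bar f$ has the same fibers as $(x_1\oplus x_2,x_3)$. Hence, on any smooth source, computing the modulo-sum only where $x_3=1$ requires the same rates as computing it everywhere, given that $x_3$ is wanted in both problems. Adjoining functions of individual terminals cannot produce this refinement, since $\bar f$ determines neither $x_1$ nor $x_2$.

**Example 2.** The function $f(x_1,x_2)=(x_1x_2,x_2)$ is a pseudo identity with $\kappa(f)=1$. Let all bits be independent, with $X_1$ uniform and $\Pr(X_2=1)=q/(1+q)$. Let the encoders send everything except the first bit of terminal 1. Then $\mathrm P_{\mathrm e}(\varphi|\bar f)=1/2$ and $\mathrm P_{\mathrm e}(\varphi|f)=q/(2(1+q))$. Thus (1) can hold with equality for every $n$ and $q$.

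### A. Proof of Theorem 1

A *line in direction $i$* in $\mathcal V^n$ is the set of all sequences that agree with a given sequence outside coordinate $i$.

**Lemma 1.** Let $\boldsymbol z_0\in\mathcal V^n$, and for each $i\in[1:n]$ let $\Lambda_i$ be a line in direction $i$. There are points $\rho_i\in\Lambda_i$ such that the sets $\Lambda_i\setminus\{\rho_i\}$ are pairwise disjoint and do not contain $\boldsymbol z_0$.

*Proof.* Form the bipartite graph that joins each index $i$ to the points of $\Lambda_i$. Along a cycle, passing through an index $i$ would change coordinate $i$, and no other step could restore it. Hence the graph is a forest. Root each component at a point, using $\boldsymbol z_0$ for its own component, and let $\rho_i$ be the parent of $i$. Then $\Lambda_i\setminus\{\rho_i\}$ is the set of children of $i$. Every point has at most one parent, and $\boldsymbol z_0$ has none. ∎

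Fix $\varphi$ and an optimal decoder $\psi$ for $f$. Let $\mathcal C\subseteq\mathcal X_{\mathcal L}^n$ be the set of correctly decoded sequences, and put $\varepsilon=P(\mathcal C^c)$.

**Lemma 2.** Let $\emptyset\ne\mathcal A\subsetneq\mathcal L$. There is an estimator $\xi_{\mathcal A}$ of $f_{\mathcal A}^n(X_{\mathcal A}^n)$ that uses only $X_{\mathcal A^c}^n$ and the messages from $\mathcal A$, and whose number $\Delta_{\mathcal A}$ of wrong time instants satisfies
$$
\mathbb E\big[\Delta_{\mathcal A}\,\mathbf 1[X_{\mathcal L}^n\in\mathcal C]\big]\le\frac{|\mathcal X_{\mathcal A^c}|-1}{q}\,\varepsilon.\tag{2}
$$

*Proof.* Write $\boldsymbol x=\boldsymbol x_{\mathcal A}$ and $\boldsymbol y=\boldsymbol x_{\mathcal A^c}$. Let $\psi(m,\boldsymbol y)$ be the output of the decoder when the terminals in $\mathcal A$ send $m$ and the others encode $\boldsymbol y$. Identify $\mathcal X_{\mathcal A^c}$ with a cyclic group, and let $\sigma_i^s$ add $s$ to the $i$th symbol of a sequence.

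For every triple $(m,\boldsymbol y',s)$ with $s\ne0$, apply Lemma 1 to
$$
\boldsymbol z_0=\psi(m,\boldsymbol y'),\qquad
\Lambda_i=\text{the line in direction $i$ through }\psi(m,\sigma_i^{-s}\boldsymbol y').
$$
Denote the resulting points by $\rho_i(m,\boldsymbol y',s)$. Given $(m,\boldsymbol y)$, estimate $f(x_i,y_i+s)$ by the $i$th coordinate of $\rho_i(m,\sigma_i^s\boldsymbol y,s)$ if $s\ne0$, and by the $i$th coordinate of $\psi(m,\boldsymbol y)$ if $s=0$. As $s$ varies, this gives an estimate of $f_{\mathcal A}(x_i)$.

Call $(\boldsymbol x,\boldsymbol y,i,s)$ a *mistake* if $(\boldsymbol x,\boldsymbol y)\in\mathcal C$ and the estimate of $f(x_i,y_i+s)$ is wrong. A mistake necessarily has $s\ne0$. For a mistake, let $m$ be the encoding of $\boldsymbol x$, and put $\boldsymbol y'=\sigma_i^s\boldsymbol y$ and $\boldsymbol z=f^n(\boldsymbol x,\boldsymbol y')$. Outside coordinate $i$, the sequence $\boldsymbol z$ agrees with $f^n(\boldsymbol x,\boldsymbol y)=\psi(m,\sigma_i^{-s}\boldsymbol y')$. Since the estimate is wrong, the lines and points of the triple $(m,\boldsymbol y',s)$ satisfy
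$$
\boldsymbol z\in\Lambda_i\setminus\{\rho_i\}.
$$

Lemma 1 now has two consequences. First, $\boldsymbol z\ne\boldsymbol z_0$, so $(\boldsymbol x,\boldsymbol y')\notin\mathcal C$. Second, $(\boldsymbol x,\boldsymbol y',s)$ determines $i$, and hence $\boldsymbol y$. Therefore $(\boldsymbol x,\boldsymbol y,i,s)\mapsto(\boldsymbol x,\boldsymbol y',s)$ is injective on mistakes. By smoothness,
$$
\sum_{\text{mistakes}}P(\boldsymbol x,\boldsymbol y)\le\sum_{s\ne0}\ \sum_{(\boldsymbol x,\boldsymbol y')\notin\mathcal C}\frac{P(\boldsymbol x,\boldsymbol y')}q=\frac{|\mathcal X_{\mathcal A^c}|-1}q\,\varepsilon.
$$
The sum on the left is at least the expectation in (2). ∎

We now build a decoder for $\bar f$. The output of $\psi$ estimates $f_{\mathcal A_0}^n$. For $j=1,\dots,k$, perform two steps.

- Read off the sequences of the terminals in $\mathcal A_{j-1}\setminus\mathcal A_j$, symbol by symbol, from the estimate of $f_{\mathcal A_{j-1}}^n$. This is possible because their coordinates are constant on each fiber of $f_{\mathcal A_{j-1}}$. Values outside the range of that function are treated arbitrarily.
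- If $\mathcal A_j\ne\emptyset$, apply $\xi_{\mathcal A_j}$ with the current estimate of $\boldsymbol x_{\mathcal A_j^c}$.

Let $\Delta$ be the sum of $\Delta_{\mathcal A_j}$ over the nonempty sets among $\mathcal A_1,\dots,\mathcal A_k$. Each term is evaluated with the true $X_{\mathcal A_j^c}^n$. Lemma 2 gives
$$
\mathbb E\big[\Delta\,\mathbf 1[X_{\mathcal L}^n\in\mathcal C]\big]\le\kappa(f)\varepsilon/q.\tag{3}
$$
If $X_{\mathcal L}^n\in\mathcal C$ and $\Delta=0$, then every step is correct by induction, and the decoder obtains $\bar f^n(X_{\mathcal L}^n)$. Its error probability is thus at most $\varepsilon+\kappa(f)\varepsilon/q$. ∎

### B. Proof of Theorem 2

Call a function on $\mathcal X_{\mathcal L}^N$ *additive* if it has the form $\Gamma(\boldsymbol x)=\sum_\ell\Gamma_\ell(\boldsymbol x_\ell)$, where the $\Gamma_\ell$ take values in a common $\mathbb Z^d$. Suppose that an additive $\Gamma$ determines $f^N$ on all of $\mathcal X_{\mathcal L}^N$. By Lemmas 4 and 5 in the appendix, every positive Markov source satisfies
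$$
R_{\mathrm{sum}}(\boldsymbol X|f)\le\frac LN H\big(\Gamma(X_{\mathcal L}^N)\big),\qquad
R_{\mathrm{sum}}(\boldsymbol X|g)\ge H\big(g(X_{\mathcal L,2})\,\big|\,X_{\mathcal L,1}\big).\tag{4}
$$
We first separate the two right-hand sides for a chain with some zero transition probabilities, and then perturb that chain.

**Step 1: Choice of states.** Let $\mathcal A$ be the core of $f$. Since $g$ is not constant on some fiber of $\bar f$, the core is nonempty, and there is $y_0\in\mathcal X_{\mathcal A^c}$ such that $g(\cdot,y_0)$ is not constant on some fiber of $f_{\mathcal A}$. We identify $u\in\mathcal X_{\mathcal A}$ with the symbol $(u,y_0)$.

Consider lists $(\mathcal F_1,\dots,\mathcal F_r)$ of nonempty subsets of distinct fibers of $f_{\mathcal A}$ such that their spans cover $\mathcal A$ and $g$ is not constant on $\mathcal F_1$. By the definition of the core, the list of all fibers, suitably ordered, is one such list. Choose one that minimizes $\sum_j|\mathcal F_j|$. Call its sets *layers*, and let $\mathcal F$ be their union. Every layer has at least two elements.

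Say that a terminal $\ell\in\mathcal A$ is *private* to $u\in\mathcal F_j$ if its coordinate is constant on $\mathcal F_j\setminus\{u\}$ and constant on each other layer. Since the spans cover $\mathcal A$, the state $u$ is then the only element of $\mathcal F_j$ whose $\ell$th coordinate is $u_\ell$.

If $u$ has no private terminal, deleting it preserves the covering. By minimality, this is possible only if $u\in\mathcal F_1$ and $g$ is constant on $\mathcal F_1\setminus\{u\}$. When $|\mathcal F_1|\ge3$, at most one $u$ has the latter property. We can therefore choose $c_j\in\mathcal F_j$ for each $j$, and $d^*\in\mathcal F_1$, so that:

- **(a)** $g(d^*)\ne g(c_1)$;
- **(b)** every state of $\mathcal F\setminus\{c_1,d^*\}$ has a private terminal;
- **(c)** at least one $c_j$ has a private terminal.

In detail, if $|\mathcal F_1|\ge3$ and some state has no private terminal, take that state as $d^*$. Otherwise any choice satisfying (a) will do. Property (c) holds for $c_1$ if $|\mathcal F_1|\ge3$, and for $c_2$ if $r\ge2$. In the remaining case $r=1$ and $|\mathcal F_1|=2$, so every terminal of $\mathcal A$ is private to $c_1$.

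**Step 2: The chain.** Put $\mathcal D_j=\mathcal F_j\setminus\{c_j\}$ and $\mathcal D=\bigcup_j\mathcal D_j$. Let $\mathcal D_1'=\mathcal D_1\setminus\{d^*\}$ if $|\mathcal F_1|\ge3$, and $\mathcal D_1'=\{d^*\}$ otherwise. Take $\eta\in(0,1)$, a multiple $b$ of $r$, and a multiple $N\ge1/\eta$ of $b$. Define a transition matrix $Q$ as follows.

| Current state | Next state |
|---|---|
| $c_j$, $j<r$ | $c_{j+1}$ |
| in $\mathcal D_j$, $j<r$ | uniform on $\mathcal D_{j+1}$ |
| $c_r$ | $d^*$ with probability $1/N$, otherwise $c_1$ |
| in $\mathcal D_r$ | $c_1$ with probability $\eta$, otherwise uniform on $\mathcal D_1'$ |
| outside $\mathcal F$ | $c_1$ |

The only recurrent class is $\mathcal F$, so $Q$ has a unique stationary distribution $\pi$. The chain passes through the layers cyclically. Each passage from $\mathcal F_1$ to $\mathcal F_r$, called a *period*, is either *idle* (it consists of the $c_j$) or *active* (it lies in $\mathcal D$). The types of successive periods form a two-state chain with switching probabilities $1/N$ and $\eta$. Hence
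$$
\pi(\mathcal D)=\frac1{1+N\eta}\le\frac1{N\eta},\qquad \pi(c_r)=\frac{1-\pi(\mathcal D)}r\ge\frac1{2r}.\tag{5}
$$
By (a), the stationary chain satisfies
$$
H\big(g(X_{\mathcal L,2})\,\big|\,X_{\mathcal L,1}\big)\ge\pi(c_r)\,h(1/N)\ge\frac{\log N}{2rN}.\tag{6}
$$

A *burst* is a maximal run of states in $\mathcal D$. It starts at $d^*$ and lasts a geometric number of periods. Let $\gamma(\eta)$ be the probability that a burst misses some state of $\mathcal D$. This probability does not depend on $N$. Conditioning on whether the burst lasts more than $s$ periods gives
$$
\gamma(\eta)\le s\eta+|\mathcal D|\,(1-1/|\mathcal D|)^s\qquad(s\ge1).
$$
Thus $\gamma(\eta)\to0$ as $\eta\to0$.

**Step 3: What each terminal can determine.** Cut a block of length $N$ into *segments* of length $b$. For $\ell\in\mathcal A$ and any $\boldsymbol x_\ell\in\mathcal X_\ell^N$, let $\mathcal K_\ell$ be the set of indices of the segments of $\boldsymbol x_\ell$ that differ from its first segment. Let $U_\ell$ list the first segment and then those differing segments in order, without their indices. The pair $(\mathcal K_\ell,U_\ell)$ determines $\boldsymbol x_\ell$. For $\ell\notin\mathcal A$, put $U_\ell=\boldsymbol x_\ell$.

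Call a block of positive probability under the stationary chain *regular* if:

- its first segment, and the first and last positions of every segment, are idle;
- each of its bursts visits every state of $\mathcal D$.

In a regular block, each burst lies within one segment. Let $\mathcal K$ be the set of indices of the segments containing a burst. Since $r$ divides $b$, all other segments equal the first. For every $\ell\in\mathcal A$, the covering property gives $j$ and $d\in\mathcal D_j$ such that $d$ and $c_j$ differ in coordinate $\ell$. Every burst visits $d$, at an offset where the first segment has $c_j$. Consequently,
$$
\mathcal K_\ell=\mathcal K\quad\text{for all }\ell\in\mathcal A\text{ on a regular block}.\tag{7}
$$

**Lemma 3.** For each $u\in\mathcal F$, there are a terminal $\ell(u)\in\mathcal A$ and functions $I_{u,i}:\mathcal X_{\ell(u)}^N\to\{0,1\}$, $i\in[1:N]$, such that
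$$
I_{u,i}(\boldsymbol x_{\ell(u)})=\mathbf 1[x_{\mathcal A,i}=u]
$$
on every regular block with $\mathcal K\ne\emptyset$.

*Proof.* Suppose that $\ell$ is private to $u\in\mathcal F_j$. By (7), the sequence $\boldsymbol x_\ell$ differs somewhere from the periodic repetition of its first segment. It can differ only at times when the chain is in $\mathcal F_j$. The first such time therefore tells terminal $\ell$ which layer is occupied at every time. The visits to $u$ are the times in layer $\mathcal F_j$ at which the terminal observes $u_\ell$.

By (b), only $c_1$ and $d^*$ remain. By (c) and the preceding paragraph, some terminal knows the layer at every time and all visits to some $c_j$. It then knows which periods are idle. Indeed, a complete period is idle exactly when it visits $c_j$, and the periods cut by the ends of a regular block are idle. This determines the visits to $c_1$. The visits to $d^*$ are the first positions of the active periods if $|\mathcal F_1|=2$, and the first positions of the bursts otherwise.

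On sequences that do not arise from such regular blocks, set $I_{u,i}=0$. ∎

**Step 4: The additive function.** For arbitrary $\boldsymbol x\in\mathcal X_{\mathcal L}^N$, let $\Psi(\boldsymbol x)$ be the integer vector with entries
$$
\mathbf 1[x_{\ell,i}=a]-\sum_{u\in\mathcal F:\,u_\ell=a}I_{u,i}\qquad(\ell\in\mathcal A,\ a\in\mathcal X_\ell,\ i\in[1:N]),\tag{8}
$$
$$
\sum_{u\in\mathcal F_j}I_{u,i}-\sum_{u\in\mathcal F_{j+1}}I_{u,i+1}\qquad(j\in[1:r],\ i\in[1:N-1]),\tag{9}
$$
where $\mathcal F_{r+1}=\mathcal F_1$. Each term depends on one terminal, so we can write $\Psi(\boldsymbol x)=\sum_{\ell\in\mathcal A}\Psi_\ell(\boldsymbol x_\ell)$. By Lemma 3, $\Psi$ vanishes on regular blocks with $\mathcal K\ne\emptyset$.

Conversely, suppose that $\Psi(\boldsymbol x)=0$. Summing (8) over $a$ shows that, for each $i$, exactly one $u$ has $I_{u,i}=1$. Then (8) gives $x_{\mathcal A,i}=u$, and (9) shows that these states follow the layers cyclically. Thus $f_{\mathcal A}^N(\boldsymbol x_{\mathcal A})$ is $r$-periodic, and so it is determined by the first segment.

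Let $\chi(w)$ denote the standard unit vector indexed by an element $w$ of a finite set. Define $\Gamma(\boldsymbol x)$ as the concatenation of
$$
\big(\chi(U_\ell)\big)_{\ell\in\mathcal L},\qquad
\big(\chi(\mathcal K_\ell)-\chi(\mathcal K_{\ell'})\big)_{\ell,\ell'\in\mathcal A},\qquad
\sum_{\ell\in\mathcal A}\mathbf 1[\mathcal K_\ell\ne\emptyset]\;\chi(\mathcal K_\ell)\otimes\Psi_\ell(\boldsymbol x_\ell).\tag{10}
$$
This function is additive. Its second and third parts vanish on regular blocks.

We claim that $\Gamma(\boldsymbol x)$ determines $f^N(\boldsymbol x)$ for every $\boldsymbol x$. The first part gives all the $U_\ell$, including $\boldsymbol x_{\mathcal A^c}$, and shows which $\mathcal K_\ell$ are empty. There are three cases, which $\Gamma(\boldsymbol x)$ distinguishes.

- The $\mathcal K_\ell$ are not all equal. Then each of them occurs in a nonzero difference in the second part and can be read off. Hence $\boldsymbol x$ is known.
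- The $\mathcal K_\ell$ are all empty. Again $\boldsymbol x$ is known.
- The $\mathcal K_\ell$ have a common nonempty value $\mathcal K$. Then the third part is $\chi(\mathcal K)\otimes\Psi(\boldsymbol x)$. If it is nonzero, it reveals $\mathcal K$ and hence $\boldsymbol x$. If it is zero, then $\Psi(\boldsymbol x)=0$, and the first segment determines $f_{\mathcal A}^N(\boldsymbol x_{\mathcal A})$. Together with $\boldsymbol x_{\mathcal A^c}$, this gives $f^N(\boldsymbol x)$.

**Step 5: The entropy of $\Gamma$.** Let $P$ be the distribution of a block of the stationary chain. Let $J$ count the transitions from $c_r$ to $d^*$ in the block. We can drive these transitions by independent coins of bias $1/N$, one at each time. Thus $J$ is dominated by a binomial variable with parameters $(N,1/N)$, and $\mathbb E[J]\le1$ and $\mathbb E[J^2]\le2$.

Regularity requires at most $b+2N/b$ specified positions to be idle. The expected number of bursts that start in $[2:N]$ and miss a state of $\mathcal D$ is $\gamma(\eta)\mathbb E[J]$. By (5), the event $\mathcal E$ that the block is not regular satisfies
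$$
\Pr(\mathcal E)\le\beta:=\gamma(\eta)+\frac2{b\eta}+\frac b{N\eta}.\tag{11}
$$

Describe $\Gamma$ as follows. One bit says whether the block is regular. For a regular block, give $|\mathcal K|$ in unary and list the $|\mathcal K|+1$ relevant segments. Since $|\mathcal K|\le J$, this has length at most $(J+1)(1+b\log|\mathcal X_{\mathcal L}|)$. For any other block, describe the block itself with length $-\log P(\boldsymbol x)$. These real-valued lengths satisfy Kraft's inequality, so
$$
H(\Gamma)\le3+2b\log|\mathcal X_{\mathcal L}|+\mathbb E\big[\mathbf 1[\mathcal E]\,(-\log P(X_{\mathcal L}^N))\big].
$$

Write $-\log P(X_{\mathcal L}^N)=J\log N+Z$. Here $Z\ge0$ collects the contributions of the initial state, the transitions from $c_r$ to $c_1$, and the transitions from states in $\mathcal D$. Bounding these in turn gives
$$
\mathbb E[Z]\le\log|\mathcal X_{\mathcal L}|+(N-1)\log\frac N{N-1}+N\pi(\mathcal D)\log|\mathcal X_{\mathcal L}|
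\le2+\Big(1+\frac1\eta\Big)\log|\mathcal X_{\mathcal L}|.
$$
By the Cauchy-Schwarz inequality, $\mathbb E[J\,\mathbf 1[\mathcal E]]\le\sqrt{2\beta}$. Therefore
$$
H(\Gamma)\le\sqrt{2\beta}\,\log N+C_{b,\eta},\tag{12}
$$
where $C_{b,\eta}$ does not depend on $N$.

**Step 6: Choice of parameters and perturbation.** By (6) and (12),
$$
\frac{L\,H(\Gamma)/N}{H(g(X_{\mathcal L,2})|X_{\mathcal L,1})}\le2rL\Big(\sqrt{2\beta}+\frac{C_{b,\eta}}{\log N}\Big).\tag{13}
$$
Choose $\eta$ small, then $b$ large, and then $N$ large, so that the right-hand side is less than $\delta$. This is possible by (11).

Keep these parameters and $\Gamma$ fixed, and consider the positive matrix
$$
W_\alpha(x'|x)=(1-\alpha)Q(x'|x)+\alpha/|\mathcal X_{\mathcal L}|.
$$
As $\alpha\downarrow0$, every limit point of its stationary distributions is stationary for $Q$, and hence equals $\pi$. Both entropies on the left of (13) therefore converge to their values under $Q$. For small $\alpha>0$, the denominator is positive and the ratio remains below $\delta$. Applying (4) completes the proof. ∎

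## V. Comparison with Slepian-Wolf Coding

### A. Markov Sources and Error Exponents

Taking $g=\mathrm{id}$ in Theorems 1 and 2 gives the following.

**Corollary 2 (Dichotomy for Markov Sources).** The SW region is optimal for $f$ on every positive Markov source if and only if $f$ is a pseudo identity. Moreover,
$$
\inf_{\boldsymbol X\text{ positive Markov}}\frac{R_{\mathrm{sum}}(\boldsymbol X|f)}{R_{\mathrm{sum}}(\boldsymbol X|\mathrm{id})}=
\begin{cases}1&\text{if $f$ is a pseudo identity},\\0&\text{otherwise.}\end{cases}
$$

The memory cannot be reduced further. The function tabulated in Section III is not a pseudo identity, yet the SW region is optimal for it on all i.i.d. sources of full support.

**Corollary 3 (Error Probability).** Let $f$ be a pseudo identity, and fix a $q$-smooth distribution and message sizes. Let $\mathrm P_{\mathrm e}^*$ denote the minimum error probability over encoders of those sizes. Then
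$$
\mathrm P_{\mathrm e}^*(f)\le\mathrm P_{\mathrm e}^*(\mathrm{id})\le\big(1+\kappa(f)/q\big)\,\mathrm P_{\mathrm e}^*(f).
$$

On a smooth source, the two problems therefore have the same upper and lower error exponents at every rate tuple. This statement concerns the probability of error. Exponents of the probability of correct decoding, studied in [11], are not covered by it.

### B. The Critical Order of Smoothness

Short additional messages bring the factor in (1) close to one.

**Theorem 3.** Let $f$ be a pseudo identity, let the distribution be $q$-smooth, and let $t\ge0$ be an integer. For any encoders $\varphi$, there are encoders $\varphi'$ with
$$
|\mathcal M_\ell'|\le|\mathcal M_\ell|\sum_{i=0}^{2t}\binom ni(|\mathcal X_\ell|-1)^i,\qquad
\mathrm P_{\mathrm e}(\varphi'|\mathrm{id})\le\Big(1+\frac{\kappa(f)}{q(t+1)}\Big)\mathrm P_{\mathrm e}(\varphi|f).
$$

For a smooth source, $t=\lfloor\log n\rfloor$ gives a factor $1+o(1)$ at a cost of $O(\log^2n)$ bits. Hence the second-order rate regions, on the scale $\sqrt n$, also coincide at each fixed error probability.

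**Theorem 4.** Let $f$ be a pseudo identity that is not injective, and let $q_n\in(0,1]$.

1. If $\liminf_n nq_n>0$, then $\mathcal R(\boldsymbol X|f)=\mathcal R(\boldsymbol X|\mathrm{id})$ for every $\{q_n\}$-smooth source. If $nq_n\to0$, this equality fails for some $\{q_n\}$-smooth source.
2. Let $0<\varepsilon<1$. If $nq_n\to\infty$, then $\mathcal R_\varepsilon(\boldsymbol X|f)=\mathcal R_\varepsilon(\boldsymbol X|\mathrm{id})$ for every $\{q_n\}$-smooth source. If $nq_n$ is bounded, this equality fails for some $\{q_n\}$-smooth source.

**Example 3.** At fixed error probability, a logarithmic number of additional bits can be necessary. Take $f(x_1,x_2)=(x_1x_2,x_2)$, independent uniform bits, and $n+1$ a power of two. Terminal 1 sends the nearest Hamming codeword, using $n-\log(n+1)$ bits, and terminal 2 sends its sequence. Substituting the codeword for $\boldsymbol x_1$ computes $f^n$ with error probability $n/(2(n+1))<1/2$. Reproducing the source with error probability at most $1/2$ requires at least $n-1$ bits from terminal 1.

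*Proof of Theorem 3.* Join distinct sequences in $\mathcal X_\ell^n$ whose distance is at most $2t$. A greedy coloring of this graph uses at most $\sum_{i=0}^{2t}\binom ni(|\mathcal X_\ell|-1)^i$ colors. Each terminal appends the color of its sequence to its message. The color and any estimate within distance $t$ determine the sequence.

Run the decoder of Section IV-A, correcting each sequence in this way as soon as it is read off. Since the core is empty, the decoder recovers $X_{\mathcal L}^n$ whenever $X_{\mathcal L}^n\in\mathcal C$ and $\Delta\le t$. The bound follows from (3) and Markov's inequality. ∎

*Proof of Theorem 4.* Consider encoders for $f$ with error probabilities $\varepsilon_n$. Whenever $t_n=o(n)$, Theorem 3 adds only $o(n)$ bits to each message.

For the equality in part 1, take $t_n=\lfloor n\sqrt{\varepsilon_n}\rfloor$. The resulting error probability is at most $\varepsilon_n+\kappa(f)\sqrt{\varepsilon_n}/(nq_n)$, which tends to zero. For the equality in part 2, take $t_n=\lfloor\sqrt{n/q_n}\rfloor=o(n)$. The error probability is then at most $\varepsilon_n(1+\kappa(f)/\sqrt{nq_n})$. The reverse inclusions are trivial.

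For the counterexamples, choose $u\ne\hat u$ with $f(u)=f(\hat u)$. At block length $n$, draw the symbols independently, with weight $1$ on each of $u,\hat u$ and weight $q_n$ on every other symbol. This distribution is $q_n$-smooth. Every sequence has probability at most $2^{-n}$, so reproducing the source with error probability bounded away from one requires sum rate at least $1$.

Call a symbol *exceptional* if it is neither $u$ nor $\hat u$. Each position is exceptional with probability at most $|\mathcal X_{\mathcal L}|q_n$. If $nq_n\to0$, the constant output $(f(u),\dots,f(u))$ is correct with probability tending to one. The zero rate tuple is then achievable for $f$.

If $nq_n\le c$, choose $\lambda\in(0,1)$ with $\lambda c|\mathcal X_{\mathcal L}|\le\varepsilon$. The decoder outputs $f(u)$ on the first $\lfloor\lambda n\rfloor$ positions, which causes an error with probability at most $\varepsilon$. At each remaining position, one fixed terminal $\ell$ with $u_\ell\ne\hat u_\ell$ reports whether its symbol is $u_\ell$. The resulting estimate of the source is wrong only at exceptional positions. With probability tending to one there are at most $\sqrt n$ of these, and the colorings with $t=\lfloor\sqrt n\rfloor$ correct them using $o(n)$ bits. Thus $\mathcal R_\varepsilon(\boldsymbol X|f)$ contains a tuple of sum $1-\lambda$. ∎

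## VI. I.I.D. Sources

For i.i.d. sources, the SW region is optimal for further functions, because the output can induce conditional independence [4], [10]. Combining Lemma 2 with the resampling argument of [10] extends the comparison of error probabilities to these functions.

**Proposition 1.** Let $\overline{\mathcal L}$ be a partition of $\mathcal L$ into at least two sets, such that the span of each fiber of $f$ lies in one of them. Put
$$
f^+(x_{\mathcal L})=\big(f(x_{\mathcal L}),\ (f_{\mathcal A}(x_{\mathcal A}):\mathcal A\in\overline{\mathcal L})\big).
$$
For every $q$-smooth i.i.d. distribution and all encoders $\varphi$,
$$
\mathrm P_{\mathrm e}(\varphi|f^+)\le\Big(1+\frac1q\sum_{\mathcal A\in\overline{\mathcal L}}|\mathcal X_{\mathcal A^c}|\Big)\mathrm P_{\mathrm e}(\varphi|f).
$$

*Proof.* Let $V=f(X_{\mathcal L})$ and $\varepsilon=\mathrm P_{\mathrm e}(\varphi|f)$, and fix $\mathcal A\in\overline{\mathcal L}$. On each fiber, either $x_{\mathcal A}$ or $x_{\mathcal A^c}$ is constant. Hence $X_{\mathcal A}^n$ and $X_{\mathcal A^c}^n$ are conditionally independent given $V^n$. If $\tilde X_{\mathcal A^c}^n$ is drawn afresh from the conditional distribution given $V^n$, then $(X_{\mathcal A}^n,\tilde X_{\mathcal A^c}^n)$ has the source distribution. By Lemma 2, the estimator $\xi_{\mathcal A}$ applied with this sample errs with probability at most
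$$
\varepsilon+(|\mathcal X_{\mathcal A^c}|-1)\varepsilon/q\le|\mathcal X_{\mathcal A^c}|\varepsilon/q.
$$
The decoder performs this procedure for every $\mathcal A$, using its own output in place of $V^n$. The actual and ideal procedures can be coupled to agree whenever that output is correct. A union bound gives the claim, since randomization cannot improve on an optimal decoder. ∎

For a two-terminal function satisfying the Han-Kobayashi conditions, $f^+$ is injective. More generally, each round of the recursive sufficient condition in [10, Theorem 2 and Corollary 2] replaces the current $f$ by a function of $f^+$. Iterating Proposition 1 shows that every function satisfying that condition has the SW error exponents on every i.i.d. source of full support.

## VII. Conclusion

The closure $\bar f$ is the finest symbol-wise function that has the same rate region as $f$ on all smooth sources. It can be decoded from the same messages with a bounded loss in error probability. Any function that it does not determine is separated from $f$ by an unbounded factor in sum rate, already on positive first-order Markov sources.

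Two limitations remain. The Markov sources of Theorem 2 have small entropy rate and some very small transition probabilities, and we have not determined the largest gain when those probabilities are bounded below. Also, our fixed-error results require an empty core, because the additional messages correct the sequences of individual terminals. We do not know whether $\mathcal R_\varepsilon(\boldsymbol X|f)=\mathcal R_\varepsilon(\boldsymbol X|\bar f)$ for every $f$, every smooth source and every $0<\varepsilon<1$.

## Appendix: Technical Lemmas

The first lemma is the Körner-Marton scheme [6] applied to blocks.

**Lemma 4.** If an additive function $\Gamma$ on $\mathcal X_{\mathcal L}^N$ determines $f^N$, then every positive Markov source satisfies $R_{\mathrm{sum}}(\boldsymbol X|f)\le L\,H(\Gamma(X_{\mathcal L}^N))/N$.

*Proof.* Choose a prime $p$ so large that reduction modulo $p$ is injective on the range of $\Gamma$. Let $G_1,\dots,G_B$ be the reduced values on $B$ consecutive blocks. Write $P_G$ for their common distribution and $H$ for its entropy, and fix $\zeta>0$.

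The blocks form a stationary irreducible Markov chain. By the law of large numbers, with probability tending to one, $G^B$ lies in the set of sequences $w^B$ with $\prod_iP_G(w_i)\ge2^{-B(H+\zeta)}$. This set has at most $2^{B(H+\zeta)}$ elements.

Take a uniformly random matrix over $\mathbb F_p$ with $\lceil B(H+2\zeta)/\log p\rceil$ rows. It maps some other element of this set to the image of $G^B$ with probability at most $2^{-B\zeta}$. Hence there are fixed matrices for which $G^B$ can be recovered from its image with vanishing error probability.

Terminal $\ell$ applies this matrix to its sequence of values of $\Gamma_\ell$, reduced modulo $p$. The decoder adds the messages, recovers $G^B$, and computes the function. The fewer than $N$ leftover symbols are sent uncompressed. Each terminal has rate $(H+2\zeta)/N$, and $\zeta$ is arbitrary. ∎

**Lemma 5.** Every stationary first-order Markov source satisfies $R_{\mathrm{sum}}(\boldsymbol X|g)\ge H(g(X_{\mathcal L,2})|X_{\mathcal L,1})$.

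*Proof.* For codes with vanishing error probability, Fano's inequality gives
$$
\sum_\ell\log|\mathcal M_\ell|\ge H(g^n(X_{\mathcal L}^n))-o(n).
$$
By the chain rule, conditioning on the past source symbols, and the Markov property,
$$
H(g^n(X_{\mathcal L}^n))\ge\sum_{i=2}^nH\big(g(X_{\mathcal L,i})\,\big|\,X_{\mathcal L}^{i-1}\big)=(n-1)\,H\big(g(X_{\mathcal L,2})\,\big|\,X_{\mathcal L,1}\big).
$$
Dividing by $n$ and letting $n\to\infty$ proves the lemma. ∎
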